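# Robust Fair Influence Maximization: Seed Budgets Governed by Disagreement among Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Fair Influence Maximization (RFIM) asks for $k$ seeds that perform well under each of $l$ community partitions, relative to per-partition optima supplied with the input. Gao and Ito reach the value $(1-1/e)\mathrm{OPT}-\varepsilon$ with $\lceil k\ln(6l/\varepsilon)\rceil$ seeds. We show that $\ln l$ need only enter the budget additively. We define a disagreement parameter $\Lambda$, which admits bounds independent of $l$, and put $Z=\Lambda\ln(2l)/k$. Consider fixed $\varepsilon$ and either linear fairness or welfare-based fairness with exponents bounded away from zero. Our randomized polynomial-time algorithm reaches the same value with
$$k+\min\big\{\lceil k\ln l\rceil,\ O\big(k\ln(1+Z)+\ln(2l)\big)\big\}$$
seeds. This is $O(k\ln n+\ln l)$ on every $n$-node network. If $Z$ is below a constant, $k$ seeds suffice, which allows exponentially many partitions when $\Lambda$ is bounded.

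For linear fairness we also determine the leading constant. Let $0<r<\rho_0<1$ be fixed and suppose $\mathrm{OPT}\ge\rho_0$. Then the value $r$ can be reached with $(1+o(1))\frac{1-r}{\rho_0-r}\,k\ln Z+O(\ln l)$ seeds, where the $o(1)$ term can be made any fixed positive number for large $Z$. Any smaller leading constant is NP-hard to achieve.

**Additional Key Words and Phrases:** Fair Influence Maximization, Robust Optimization, Bicriteria Approximation, Hardness of Approximation

## 1 Introduction

A public health campaign can contact only a few people directly and depends on them to pass its message on. Influence Maximization (IM) is the problem of choosing these $k$ people so that the expected audience is as large as possible [12]. A large audience can still leave out entire communities. Fair Influence Maximization (FIM) therefore scores a seed set by how its influence is distributed over a partition of the population [15, 18].

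The right partition and fairness parameters are rarely known. Gao and Ito [8] introduced **Robust Fair Influence Maximization (RFIM)** for this situation. There are $l$ candidate objectives, each divided by its own optimum, and the goal is to maximize the smallest ratio $\rho(S)$. Their main theorem states that the S-HIST algorithm finds $\lceil k\ln(6l/\varepsilon)\rceil$ seeds with $\rho(S)\ge(1-1/e)\mathrm{OPT}-\varepsilon$. They also show that a budget factor of nearly $\ln l$ is unavoidable in the worst case.

This bound charges for every candidate, however similar the candidates are. Their number grows quickly, since each combination of attributes and each parameter vector adds one. We replace the count by the **disagreement** $\Lambda$. For linear fairness, give each node the largest normalized weight that any objective assigns to it. Then $\Lambda$ is the largest weighted influence of $k$ seeds, or 1 if that is larger. It never exceeds $l$ or $n$, and it can be much smaller than both.

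*Example 1.1.* Suppose all linear fairness weights lie in $[1/2,1)$ and the partitions are arbitrary. Then $\Lambda\le2$. Our algorithm attains $(1-1/e)\mathrm{OPT}-10\varepsilon$ with only $k$ seeds whenever $\ln(2l)\le\varepsilon^3k/64$. At the upper end of this range, the S-HIST budget is quadratic in $k$. If instead the weights are arbitrary and every community is a union of $d$ fixed demographic cells, then $\Lambda\le d$, and $O(k\ln(2d)+\ln l)$ seeds suffice.

The improvement uses two features of RFIM that general robust submodular maximization lacks. All objectives observe the same diffusion, so one greedy procedure can prepare all of them for rounding. Also, no $k$-set has normalized value above 1, which limits what an objective can gain from rare events of large value.

Our contributions are listed below. They assume that the normalizers are inputs, as in [8], and that welfare exponents are bounded below by a constant.

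1. We give **Envelope-Sentinel Rounding (ESR)**. For fixed accuracy it matches the value guaranteed by S-HIST using $O(k\ln(2\Lambda)+\ln l)$ seeds, and its budget is never larger than that of S-HIST (Theorem 4.1(a)).
2. We remove the budget violation when $Z=\Lambda\ln(2l)/k$ is at most $\varepsilon^3/32$ (Theorem 4.1(b)).
3. For linear fairness and large $Z$, we prove upper and lower bounds with the same leading term $\frac{1-r}{\rho_0-r}\,k\ln Z$ (Theorems 4.8 and 3.3).

The improvement concerns the number of seeds. We do not claim a better running time than S-HIST.

**Organization:** Section 2 discusses earlier work. Section 3 defines the problem and states the hardness result. Section 4 gives the algorithms and their guarantees, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [12] proved that expected influence is monotone and submodular. Borgs et al. [3] introduced reverse reachable (RR) sets, which turn IM into a coverage problem. We borrow the word *sentinel* from the HIST algorithm [9]. There, preselected seeds make sampling cheaper. Here they make rounding reliable.

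### 2.2 Fair Influence Maximization

The welfare objective is due to Rahmattalabi et al. [15], and Tsang et al. [18] treat group fairness as multiobjective submodular maximization. For that problem, Chekuri et al. [6] developed multiobjective continuous greedy and swap rounding, and we use both.

Udwani [19] obtained a ratio tending to $1-1/e$ within budget when $l=o(k/\log^3k)$, by first selecting the elements of large marginal value. Spaeh and Miyauchi [16] obtain $1-1/e-\varepsilon$ when $k\ge108\,l\log l/\varepsilon^3$. Bajpai et al. [2] use a similar preselection at an additive cost of order $l\log l$ for fixed accuracy.

Our sentinels adapt this idea. For linear RFIM we replace the factor $l$ in $l\log l$ by $\Lambda\le l$, and beyond that regime the cost grows only logarithmically in $\Lambda$. The earlier results apply to arbitrary monotone submodular functions and have multiplicative error, whereas ours has additive error.

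### 2.3 Robust Influence Maximization

The budget factor $\ln l$ comes from the saturation method of Krause et al. [13]. He and Kempe [10] applied it to influence, Anari et al. [1] obtained logarithmic factors under more general constraints, and Gao and Ito [8] adapted it to RFIM.

Chekuri et al. [5] replace $l$ by the number of objectives that one element can affect. In RFIM with positive weights that number is still $l$. Our split of RR sets by their fractional coverage follows the partial-cover algorithms of [11, 5], and one constraint of our linear program is in the spirit of knapsack-cover inequalities [4]. The envelope resembles the sensitivities used in coreset constructions [14]. Our lower bound builds on Feige's multi-prover system [7], with constant parameters as in Trevisan [17].

## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ have $n\ge2$ nodes, and let $1\le k\le n$. In the Independent Cascade model, a *realization* retains each edge independently with its given probability. Let $u_v(S)$ be the probability that $v$ is reachable from $S$, and write $u(S)=(u_v(S))_{v\in V}$. For a vector $z$ and $C\subseteq V$, put $z(C)=\sum_{v\in C}z_v$.

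For a set function $\psi$, write $\psi(v\mid S)=\psi(S\cup\{v\})-\psi(S)$. Its *multilinear extension* at $x\in[0,1]^V$ is $\mathbb E\,\psi(X)$, where $X$ contains each $v$ independently with probability $x_v$.

**Lemma 3.1 (Swap rounding [6, Theorem 1.4]).** *Let $x\in[0,1]^V$ satisfy $x(V)\le B$ for an integer $B$. In polynomial time one can draw a set $R$ with $|R|\le B$ and the following property. For every monotone submodular $\psi$ with $\psi(\emptyset)=0$, marginals at most $c$, and multilinear extension $F$ at $x$, and every $s>0$,*
$$\Pr[\psi(R)\le(1-s)F]\le\exp\big(-s^2F/(8c)\big).$$

### 3.2 Robust Fair Influence Maximization

For $q\in[l]$, the partition $P_q$ has communities $C_{q,j}$ with parameters $\alpha_{q,j}\in(0,1)$. Its objective is $\sigma_q(S)=\sum_jf_{q,j}\big(u(S)(C_{q,j})\big)$, where
$$f_{q,j}(x)=\alpha_{q,j}\,x\quad\text{(linear)}\qquad\text{or}\qquad f_{q,j}(x)=|C_{q,j}|^{1-\alpha_{q,j}}x^{\alpha_{q,j}}\quad\text{(welfare-based)}.$$
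Let $a$ be the smallest exponent of $x$ that occurs. Thus $a=1$ for linear fairness and $a=\min\alpha_{q,j}$ for welfare-based fairness.

As in [8], the input includes normalizers $N_q\ge\max_{|S|\le k}\sigma_q(S)$. They may be the exact optima or upper estimates of them. Define
$$\varphi_q(z)=\frac1{N_q}\sum_jf_{q,j}\big(z(C_{q,j})\big),\qquad g_q(S)=\varphi_q(u(S)),\qquad\rho(S)=\min_qg_q(S),$$
and $\mathrm{OPT}=\max_{|S|\le k}\rho(S)$. Note that $g_q(S)\le1$ whenever $|S|\le k$.

### 3.3 Disagreement

Fix $\varepsilon\in(0,1/3]$. The welfare objective has infinite slope at zero, so we measure slopes at a small *floor* vector $b_q$. For $v\in C_{q,j}$ and $\alpha=\alpha_{q,j}$, the floor and the slope $\mu_{q,v}=\partial_v\varphi_q(b_q)$ are as follows.

| Fairness | $b_{q,v}$ | $\mu_{q,v}$ |
|---|---|---|
| Linear | $0$ | $\alpha/N_q$ |
| Welfare-based | $(\varepsilon N_q/n)^{1/\alpha}$ | $(\alpha/N_q)\,\big(n/(\varepsilon N_q)\big)^{1/\alpha-1}$ |

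The *envelope* is the vector $\mu_v=\max_q\mu_{q,v}$. We define
$$\Lambda=\max\Big\{\varepsilon^{1-1/a},\ \max_{|S|\le k}\langle\mu,u(S)\rangle\Big\},\qquad Z=\frac{\Lambda\ln(2l)}k.$$
The first term in the maximum only simplifies later statements. For linear fairness it equals 1, and $\Lambda$ does not depend on $\varepsilon$. Our algorithms need $\mu$ but never compute $\Lambda$.

**Proposition 3.2.** *Let $I=\max_{|S|\le k}u(S)(V)$ be the optimal influence spread.*

*(a) For linear fairness, $\Lambda\le\min\{l,d,\kappa\}$. Here $d\le n$ is the number of cells in the common refinement of the partitions, and $\kappa=\max_{q,j,j'}\alpha_{q,j}/\alpha_{q,j'}$.*

*(b) For welfare-based fairness, $\Lambda\le(n/(\varepsilon I))^{1/a-1}$.*

*(c) For welfare-based fairness with one exponent per partition and all communities of size at least $\gamma n$, we have $\Lambda\le(\varepsilon\gamma)^{1-1/a}$.*

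### 3.4 Hardness

The next theorem shows that the dependence on $\ln Z$ is necessary and identifies its coefficient.

**Theorem 3.3.** *Fix $0<r<\rho_0<1$ and $\eta\in(0,1)$, and put $C=\frac{1-r}{\rho_0-r}$. For every sufficiently large constant $Z^*$, it is NP-hard to distinguish the following cases among linear instances with $Z\le Z^*$:*

- *$\mathrm{OPT}\ge\rho_0$;*
- *$\rho(S)<r$ for every $S$ with $|S|\le(1-\eta)\,C\,k\ln Z^*$.*

*The instances satisfy $l=k^{O(1)}$ and $\Lambda=O(k/\ln k)$. Their normalizers are exact if zero weights are permitted, and exact up to a factor $1+1/n$ otherwise.*

Since $\Lambda/k\to0$ on these instances, the factor $\ln(2l)$ cannot be deleted from the definition of $Z$.

## 4 Method

### 4.1 The ESR Algorithm

ESR works on a sample of
$$M=\big\lceil(n/\varepsilon)^{2/a}\,(n+\ln(4n/\delta))\big\rceil$$
realizations. An *item* $i$ consists of a sampled realization and a root node. Its RR set $R_i$ contains the nodes that reach the root in that realization. Let $\mathrm{cov}(S)=\{i:R_i\cap S\ne\emptyset\}$.

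For a set $\mathcal I$ of items, let $z[\mathcal I]_v$ be the number of its items rooted at $v$, divided by $M$. Put $\mu[\mathcal I]=\langle\mu,z[\mathcal I]\rangle$. The empirical objectives are $\hat g_q(S)=\varphi_q(z[\mathrm{cov}(S)])$, and $\hat\rho$ and $\widehat{\mathrm{OPT}}$ are defined from them. Throughout,
$$\theta=\frac{\varepsilon^2}{16\ln(2l)}.$$

**Algorithm 1** ESR$(B,\varepsilon,\delta)$

1. Sample the realizations and build the items.
2. Compute the point $x$ of Lemma 4.4 for budget $B$.
3. Set $A\leftarrow\text{Sentinels}(x,\varepsilon^{1/a})$.
4. Form the union of $A$ with $t=\lceil2\varepsilon^{1-1/a}/(\theta k)\rceil$ independent swap roundings of $x$. Do this $\lceil\log_2(4/\delta)\rceil$ times, and let $S_1$ be the result with the largest $\hat\rho$.
5. For each multiple $c\in[0,2]$ of $\varepsilon$, run $B+\lceil k\ln l\rceil$ greedy steps on $\sum_q\min\{\hat g_q,c\}$. Let $S_2$ be the result with the largest $\hat\rho$.
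6. Return whichever of $S_1$ and $S_2$ has fewer nodes.

**Algorithm 2** Sentinels$(x,\tau)$

1. Set $\mathcal F\leftarrow\{i:x(R_i)\ge\tau\}$ and $A\leftarrow\emptyset$.
2. While $\max_v\mu\big[(\mathcal F\cap\mathrm{cov}(\{v\}))\setminus\mathrm{cov}(A)\big]>\theta$, add a maximizing node to $A$.
3. Return $A$.

Line 5 of Algorithm 1 is the known saturation method [13, 10]. It is included only so that the budget never exceeds the earlier one.

**Theorem 4.1.** *Consider a linear or welfare-based instance, and let $\varepsilon\in(0,1/3]$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For an integer $B\ge k$, ESR returns $S$ with $\rho(S)\ge(1-e^{-B/k})\,\mathrm{OPT}-9\varepsilon$ and*
$$|S|\le B+\min\left\{\lceil k\ln l\rceil,\ \ \frac{B}{k\,\varepsilon^{1/a}}\left(2k\ln\Big(1+\frac{64Z}{\varepsilon^2}\Big)+\frac{32\ln(2l)}{\varepsilon}\right)\right\}.$$

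*(b) If $Z\le\varepsilon^3/32$, then ESR with $B=k-\lfloor\varepsilon k\rfloor$ returns $S$ with $|S|\le k$ and $\rho(S)\ge(1-1/e)\,\mathrm{OPT}-10\varepsilon$.*

Taking $B=k$ and accuracy $\varepsilon/9$ gives the value guarantee of [8, Theorem 4.1].

**Corollary 4.2.** *Fix $\varepsilon$ and a positive lower bound on $a$. Then ESR attains $(1-1/e)\mathrm{OPT}-10\varepsilon$ with*
$$O(k\ln(2\Lambda)+\ln l)\le O(k\ln n+\ln l)$$
*seeds. If $\Lambda$ is bounded, then $k+O(\ln(2l))$ seeds suffice, and $k$ seeds suffice when $\ln(2l)\le ck$ for a suitable constant $c>0$.*

By Proposition 3.2, $\Lambda$ is bounded for linear fairness with bounded weight ratios or boundedly many cells. It is also bounded for welfare-based fairness when $I=\Omega(n)$, or when communities have size $\Omega(n)$ and each partition uses one exponent.

*Remark 1 (Estimated normalizers).* Suppose each $N_q$ exceeds the true optimum by a factor of at most $1/(1-1/e-\varepsilon)$, as with greedy estimates. With $B=\lceil k\ln(1/\varepsilon)\rceil$, Theorem 4.1(a) gives $\rho(S)\ge\mathrm{OPT}-10\varepsilon$. For the exactly normalized objective this is a ratio of $1-1/e$ with additive error $11\varepsilon$. The budget is still $O(k\ln(2\Lambda)+\ln l)$.

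### 4.2 Analysis of the Components

#### 4.2.1 Sampling and the Fractional Solution

The first two lemmas are standard. The second is the multiobjective continuous greedy method of [6], run for time $B/k$.

**Lemma 4.3.** *With probability at least $1-\delta/2$, we have $|\hat g_q(S)-g_q(S)|\le\varepsilon$ for all $q$ and all $S\subseteq V$, and $\mu[\mathrm{cov}(S)]\le2\Lambda$ for all $|S|\le k$.*

We condition on this event from now on. In particular, $\hat g_q(S)\le1+\varepsilon<2$ when $|S|\le k$.

**Lemma 4.4.** *For an integer $B\ge1$, with probability at least $1-\delta/4$ one can compute $x\in[0,1]^V$ with $x(V)\le B$ at which every $\hat g_q$ has multilinear extension at least $(1-e^{-B/k})\mathrm{OPT}-2\varepsilon$.*

#### 4.2.2 Bounding the Number of Sentinels

Call the items of $\mathcal F$ *frequent* and all other items *rare*. Since $x/\tau$ fractionally covers the frequent items, their uncovered envelope weight decreases geometrically in Algorithm 2.

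**Lemma 4.5.** *Let $x(V)\le B$ and $\tau\in(0,1]$. Put $Q=\max\{B,k\}/\tau$ and $Y=64Z/\varepsilon^2$. Algorithm 2 returns a set with*
$$|A|\le Q\cdot\min\{2\ln(1+Y),\ 1+\ln(1+Y)\}.$$
*If $Z\le\varepsilon^3/32$, then also $|A|\le\varepsilon k$.*

#### 4.2.3 A Surrogate with Small Marginals

The sentinels ignore rare items, so a single node may still have a large marginal value. The next lemma handles this. For each objective it deletes only those rare items that one small set $H_q$ covers. Normalization makes the deletion cheap: these items are worth at most $1+\varepsilon$ when all are covered, and each has fractional coverage below $\tau$.

**Lemma 4.6.** *Let $q\in[l]$ and $k'\in[k]$. One can greedily find $H_q$ with $|H_q|<k'$ and $\hat g_q(v\mid H_q)\le2/k'$ for every $v$. For such a set, and for $A$ and $\mathcal F$ from Algorithm 2, put $\mathcal H_q=\mathrm{cov}(H_q)$, $\mathcal B_q=\mathcal H_q\setminus\mathcal F$, and*
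$$\psi_q(S)=\varphi_q\Big(b_q+\tau z[\mathcal H_q]+z\big[\mathrm{cov}(A\cup S)\setminus\mathcal B_q\big]\Big).$$
*Then $\psi_q$ is nonnegative, monotone and submodular, with marginals at most $\theta+2\tau^{a-1}/k'$.*

**Lemma 4.7.** *Let $\theta'>0$, and let $\psi_1,\dots,\psi_l$ be nonnegative monotone submodular functions with marginals at most $\theta+\theta'$. Suppose their multilinear extensions at a point are all at least $m$, where $m\le1$. Let $R$ be the union of $\lceil\theta'/\theta\rceil$ independent swap roundings of that point. With probability at least $1/2$, we have $\psi_q(R)\ge m-\varepsilon$ for every $q$.*

### 4.3 The Optimal Leading Constant for Linear Fairness

For linear fairness, we replace continuous greedy by a linear program that records how much value each $H_q$ already accounts for. This permits a larger threshold $\tau$ and gives a bound that matches Theorem 3.3.

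**Theorem 4.8.** *Fix $0\le r<\rho_0\le1$ and $\eta\in(0,1)$, and put $C=\frac{1-r}{\rho_0-r}$. There is a randomized polynomial-time algorithm with the following guarantee. On a linear instance with $\mathrm{OPT}\ge\rho_0$, with probability at least $1-\delta$ it returns $S$ with $\rho(S)\ge r$ and*
$$|S|\le(1+\eta)\,C\,k\ln(1+Z)+O(k+\ln l).$$
*The hidden constant depends only on $\eta$ and $\rho_0-r$.*

On the instances of Theorem 3.3 we have $\ln l=o(k)$. Hence the coefficient $C$ is optimal for $0<r<\rho_0<1$, unless NP has randomized polynomial-time algorithms.

### 4.4 Complexity

There are $nM$ items. Every step is a greedy selection, a linear program of polynomial size, a sampling estimate, or a swap rounding. ESR therefore runs in time polynomial in the input size, $B$, $(n/\varepsilon)^{1/a}$ and $\ln(1/\delta)$. We disregard rounding errors in real powers and logarithms, which can be evaluated to polynomially many bits.

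## 5 Conclusion and Future Work

For fixed accuracy and exponents bounded away from zero, the multiplicative overhead of RFIM is controlled by the disagreement among the objectives. Their number contributes only an additive logarithm. For linear fairness, the optimal overhead as a function of $Z$ has leading term $\frac{1-r}{\rho_0-r}\ln Z$.

We have not determined the corresponding constant for welfare-based fairness, or whether the additive $\ln l$ is necessary when $k$ is much smaller than $\ln l$. A scalable implementation and an experimental comparison with S-HIST also remain to be done.

## Appendix A. Proofs for ESR

### A.1 Elementary Properties

Each $\varphi_q$ is nondecreasing and concave on $\mathbb R_{\ge0}^V$, with $\varphi_q(0)=0$. For vectors $z'\ge z\ge0$ and $d\ge0$, and for $\tau\in(0,1]$,

$$\varphi_q(z'+d)-\varphi_q(z')\le\varphi_q(z+d)-\varphi_q(z),\tag{1}$$
$$\varphi_q(\tau z)\le\tau^a\varphi_q(z),\tag{2}$$
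$$\varphi_q(\tau z+d)-\varphi_q(\tau z)\le\tau^{a-1}\big(\varphi_q(z+d)-\varphi_q(z)\big),\tag{3}$$
$$\varphi_q(b_q)\le\varepsilon,\qquad\varphi_q(b_q+d)-\varphi_q(b_q)\le\langle\mu,d\rangle.\tag{4}$$

It suffices to check (1)–(3) for the scalar function $f(x)=x^p$ with $a\le p\le1$. Inequality (1) follows from concavity, and (2) from $\tau^p\le\tau^a$. For (3), concavity gives
$$f(\tau z+d)-f(\tau z)=\tau^p\big(f(z+d/\tau)-f(z)\big)\le\tau^{p-1}\big(f(z+d)-f(z)\big).$$
In (4), a welfare community $C$ contributes $\varepsilon|C|/n$ to $\varphi_q(b_q)$, and the second inequality is the tangent bound for a concave function. Taking $z=0$ in (1) shows that $\varphi_q$ is subadditive.

### A.2 Proof of Proposition 3.2

Each claimed bound is at least $\varepsilon^{1-1/a}$. It remains to bound $\langle\mu,u(S)\rangle$ for $|S|\le k$.

(a) We have $\sum_v\mu_{q,v}u_v(S)=g_q(S)\le1$. Summing over $q$ gives the bound $l$. On any one cell, $\mu$ coincides with a single vector $\mu_q$. Each cell therefore contributes at most 1, which gives the bound $d$. Finally, $N_q\ge I\min_j\alpha_{q,j}$, so $\mu_v\le\kappa/I$.

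(b) Since $|C|^{1-\alpha}x^\alpha\ge x$ for $x\le|C|$, we have $N_q\ge I$. Hence $\mu_v\le I^{-1}(n/(\varepsilon I))^{1/a-1}$.

(c) Let $\alpha$ be the exponent of partition $q$. Subadditivity of $x^\alpha$ gives $N_q\ge(\gamma n)^{1-\alpha}I^\alpha$. Hence
$$\mu_{q,v}\le(n/\varepsilon)^{1/\alpha-1}N_q^{-1/\alpha}\le(\varepsilon\gamma)^{1-1/\alpha}/I\le(\varepsilon\gamma)^{1-1/a}/I.\qquad\square$$

### A.3 Proof of Lemma 4.3

Put $\zeta=(\varepsilon/n)^{1/a}$. By Hoeffding's inequality, $|z[\mathrm{cov}(S)]_v-u_v(S)|\le\zeta$ for all $S$ and $v$, except with probability at most $2n2^ne^{-2M\zeta^2}\le\delta/2$.

The all-ones vector satisfies $\mathbf 1\le\sum_vu(\{v\})$. Thus $\varphi_q(\mathbf 1)\le n$ and $\langle\mu,\mathbf 1\rangle\le n\Lambda$. Subadditivity and (2) give
$$|\hat g_q(S)-g_q(S)|\le\varphi_q(\zeta\mathbf 1)\le\zeta^an=\varepsilon.$$
For $|S|\le k$ we also get $\mu[\mathrm{cov}(S)]\le\Lambda+\zeta n\Lambda\le2\Lambda$. $\square$

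### A.4 Proof of Lemma 4.4

For $y\in\mathbb R_{\ge0}^V$, let $X_y$ contain each $v$ independently with probability $1-e^{-y_v}$. Put $G_q(y)=\mathbb E\,\hat g_q(X_y)$. Then $\partial_vG_q(y)=\mathbb E\,\hat g_q(v\mid X_y)$, and all second derivatives lie in $[-2,0]$. If $O$ attains $\widehat{\mathrm{OPT}}$, monotonicity and submodularity give
$$G_q(y)+\langle\nabla G_q(y),\mathbf 1_O\rangle\ge\widehat{\mathrm{OPT}}\qquad\text{for every }q.$$

Start from $y=0$ and take $J=\lceil2kB/\varepsilon\rceil$ steps of length $\Delta=B/(kJ)\le\varepsilon/(2k^2)$. In each step, estimate every $G_q(y)$ within $\varepsilon/8$ and every partial derivative within $\varepsilon/(8k)$. The sampled quantities lie in $[0,2n]$, so polynomially many samples make all estimates correct with probability at least $1-\delta/4$.

A linear program then finds $d\ge0$ with $d(V)\le k$ that maximizes the estimate of $\min_q\big(G_q(y)+\langle\nabla G_q(y),d\rangle\big)$. The true minimum for this $d$ is at least $\widehat{\mathrm{OPT}}-\varepsilon/2$. We move to $y+\Delta d$. By Taylor's theorem,
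$$G_q(y+\Delta d)\ge G_q(y)+\Delta\big(\widehat{\mathrm{OPT}}-\tfrac\varepsilon2-G_q(y)\big)-\Delta^2k^2\ge(1-\Delta)G_q(y)+\Delta(\mathrm{OPT}-2\varepsilon).$$
The last step uses $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-\varepsilon$.

After $J$ steps we have $y(V)\le B$ and
$$G_q(y)\ge\big(1-(1-\Delta)^J\big)(\mathrm{OPT}-2\varepsilon)\ge(1-e^{-B/k})\mathrm{OPT}-2\varepsilon.$$
Return $x_v=1-e^{-y_v}\le y_v$. $\square$

### A.5 Proof of Lemma 4.5

Let $W$ be the envelope weight of the frequent items that are currently uncovered. The sum over $v$ of $x_v$ times the gain of $v$ is at least $\tau W$. The best gain is therefore at least $W/Q$.

We first bound the initial weight $W_0$. Consider $k$ greedy steps, ignoring the stopping rule. Their gains are nonincreasing and sum to at most $2\Lambda$, so the last gain is at most $2\Lambda/k$. The weight remaining before that step is thus at most $2Q\Lambda/k$. Since $Q\ge k$,
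$$W_0\le2\Lambda+2Q\Lambda/k\le4Q\Lambda/k=Q\theta Y.$$

Each actual iteration reduces $W$ by at least $\max\{\theta,W/Q\}$. It therefore contributes at least 1 to the first integral in
$$|A|\le\int_0^{W_0}\frac{dw}{\max\{\theta,w/Q\}}\le Q\int_0^Y\frac{ds}{\max\{1,s\}}.$$
The last integral equals $Y$ if $Y\le1$ and $1+\ln Y$ otherwise. In both cases it is at most $1+\ln(1+Y)$ and at most $2\ln(1+Y)$.

For the final claim, the first $\min\{|A|,k\}$ sentinels each gain more than $\theta$, and together they gain at most $2\Lambda$. Hence
$$\min\{|A|,k\}\le2\Lambda/\theta=32Zk/\varepsilon^2\le\varepsilon k<k,$$
which gives $|A|\le\varepsilon k$. $\square$

### A.6 Proof of Lemma 4.6

Starting from the empty set, add nodes of marginal value above $2/k'$ for as long as one exists. Adding $k'$ nodes would give a set of size at most $k$ and value above 2, which is impossible. The process therefore stops with a set $H_q$ as required.

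As $S$ grows, the argument of $\varphi_q$ in $\psi_q(S)$ increases, and the vector added to it by a further node decreases. By monotonicity and (1), $\psi_q$ is monotone and submodular. It is clearly nonnegative. It remains to bound $\psi_q(v\mid\emptyset)$.

The items added by $v$ lie outside $\mathrm{cov}(A)\cup\mathcal B_q$. Let $d_1$ be the vector $z[\cdot]$ of the frequent ones, and $d_2$ that of the rare ones. The stopping rule of Algorithm 2 gives $\langle\mu,d_1\rangle\le\theta$. A rare item outside $\mathcal B_q$ is outside $\mathcal H_q$, so $d_2\le z[\mathrm{cov}(\{v\})\setminus\mathcal H_q]$.

The argument of $\varphi_q$ in $\psi_q(\emptyset)$ dominates both $b_q$ and $\tau z[\mathcal H_q]$. Add $d_1$ first and then $d_2$, and apply (1) to each increment. Together with (4) and (3), this gives
$$\begin{aligned}\psi_q(v\mid\emptyset)&\le\big(\varphi_q(b_q+d_1)-\varphi_q(b_q)\big)+\big(\varphi_q(\tau z[\mathcal H_q]+d_2)-\varphi_q(\tau z[\mathcal H_q])\big)\\&\le\theta+\tau^{a-1}\hat g_q(v\mid H_q)\le\theta+2\tau^{a-1}/k'.\qquad\square\end{aligned}$$

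### A.7 Proof of Lemma 4.7

Fix $q$, and put $m'=m-\psi_q(\emptyset)\le1$. If $m'\le\varepsilon$, every set meets the target. Otherwise apply Lemma 3.1 to $\psi_q-\psi_q(\emptyset)$ with $s=\varepsilon/m'$. Its multilinear extension is at least $m'$. One rounding therefore has $\psi_q$-value below $m-\varepsilon$ with probability at most $\exp\big(-\varepsilon^2/(8(\theta+\theta'))\big)$.

Let $t=\lceil\theta'/\theta\rceil$, so that $\theta+\theta'\le2t\theta$. By monotonicity, the union misses the target only if all $t$ roundings miss it. This has probability at most $\exp(-\varepsilon^2/(16\theta))=1/(2l)$. A union bound over $q$ finishes the proof. $\square$

### A.8 Proof of Theorem 4.1 and Corollary 4.2

Put $T=(1-e^{-B/k})\mathrm{OPT}$. The two value bounds below hold for every integer $B\ge1$.

*Value of $S_1$.* Apply Lemma 4.6 with $k'=k$ and $\tau=\varepsilon^{1/a}$. The marginals of $\psi_q$ are at most $\theta+\theta'$, where $\theta'=2\varepsilon^{1-1/a}/k$. By (2),
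$$\varphi_q(\tau z[\mathcal H_q])\le\tau^a\hat g_q(H_q)\le2\varepsilon.\tag{5}$$
Subadditivity, (4) and (5) imply that for every $S$,
$$\hat g_q(A\cup S)\ge\psi_q(S)-3\varepsilon.\tag{6}$$

Let $X$ contain each $v$ independently with probability $x_v$. An item $i\in\mathcal B_q$ is covered by $X$ with probability at most $x(R_i)<\tau$. Jensen's inequality and (5) give
$$\mathbb E\,\varphi_q\big(z[\mathrm{cov}(X)\cap\mathcal B_q]\big)\le\varphi_q(\tau z[\mathcal H_q])\le2\varepsilon.$$
By monotonicity, subadditivity and Lemma 4.4,
$$\mathbb E\,\psi_q(X)\ge\mathbb E\,\varphi_q\big(z[\mathrm{cov}(X)\setminus\mathcal B_q]\big)\ge\mathbb E\,\hat g_q(X)-2\varepsilon\ge T-4\varepsilon.$$

By Lemma 4.7 and (6), each repetition in line 4 has $\hat\rho\ge T-8\varepsilon$ with probability at least $1/2$. All repetitions fail with probability at most $\delta/4$. Together with Lemmas 4.3 and 4.4, this shows that $\rho(S_1)\ge T-9\varepsilon$ with probability at least $1-\delta$.

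*Value of $S_2$.* Some tested value $c$ lies in $(\widehat{\mathrm{OPT}}-\varepsilon,\widehat{\mathrm{OPT}}]$. For this $c$, some $k$-set makes the deficit $\sum_q\max\{c-\hat g_q,0\}$ zero. By submodularity, each greedy step multiplies the deficit by at most $1-1/k$. The final deficit is at most $lc\,e^{-B/k-\ln l}=ce^{-B/k}$. Hence $\hat\rho(S_2)\ge(1-e^{-B/k})c$, and $\rho(S_2)\ge T-3\varepsilon$.

*Size in (a).* We have $|S_2|\le B+\lceil k\ln l\rceil$ and $|S_1|\le|A|+tB$. Lemma 4.5 gives $|A|\le2B\varepsilon^{-1/a}\ln(1+64Z/\varepsilon^2)$. Also
$$t\le1+\theta'/\theta=1+32\,\varepsilon^{-1-1/a}\ln(2l)/k.$$
These bounds give (a).

*Size and value in (b).* Here $\theta'\le2\Lambda/k\le\varepsilon\theta$, so $t=1$. Lemma 4.5 gives $|A|\le\lfloor\varepsilon k\rfloor$, and hence $|S_1|\le k$. Since $B/k\ge1-\varepsilon$, we have $T\ge(1-1/e)\mathrm{OPT}-\varepsilon$. This gives (b).

*The corollary.* Take $B=k$. Since $\Lambda\ge1$,
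$$k\ln(1+64Z/\varepsilon^2)\le k\ln(64\Lambda/\varepsilon^2)+k\ln\big(1+\ln(2l)/k\big)\le k\ln(64\Lambda/\varepsilon^2)+\ln(2l).$$
Proposition 3.2 gives $\ln(2\Lambda)=O(\ln n)$. For bounded $\Lambda$, use $k\ln(1+64Z/\varepsilon^2)\le64\Lambda\ln(2l)/\varepsilon^2$ instead. The claim about $k$ seeds is part (b). $\square$

## Appendix B. Proof of Theorem 4.8

Set
$$\varepsilon=\frac{\eta(\rho_0-r)}{14},\qquad\tau=\frac{\rho_0-r-7\varepsilon}{1-r}=\frac{1-\eta/2}{C}.$$
Then $0<\tau<1$ and $1/\tau\le(1+\eta)C$.

Sample the items and condition on the event of Lemma 4.3. Give an item $i$ rooted at $v$ the weight $w_{q,i}=\mu_{q,v}/M$, so that $\hat g_q(S)=w_q(\mathrm{cov}(S))$. Compute the sets $H_q$ of Lemma 4.6 with $k'=\lceil\varepsilon k\rceil$. Then $|H_q|<\varepsilon k$.

**The linear program.** Write $\bar x_i=\min\{1,x(R_i)\}$. We seek $x\in[0,1]^V$ with $x(V)\le k$, and numbers $T_q\ge0$, such that for every $q$,
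$$T_q\le\sum_{i\notin\mathcal H_q}w_{q,i}\bar x_i,\qquad T_q+w_q(\mathcal H_q)\le1+3\varepsilon,\qquad T_q+\sum_{i\in\mathcal H_q}w_{q,i}\bar x_i\ge\rho_0-\varepsilon.\tag{7}$$
This becomes a linear program when each $\bar x_i$ is treated as a variable bounded above by 1 and by $x(R_i)$.

To see that (7) is feasible, take $O$ with $|O|=k$ and $\rho(O)\ge\rho_0$. Put $x=\mathbf 1_O$ and $T_q=w_q(\mathrm{cov}(O)\setminus\mathcal H_q)\le2$. The first constraint holds with equality, and the third holds by Lemma 4.3.

For the second, let $O'$ be a uniformly random subset of $O$ of size $k-|H_q|$. Each item covered by $O$ is covered by $O'$ with probability at least $1-\varepsilon$. Hence
$$w_q(\mathcal H_q)+(1-\varepsilon)T_q\le\mathbb E\,\hat g_q(H_q\cup O')\le1+\varepsilon.$$
Since $T_q\le2$, the second constraint follows.

**Deleting the rare items of $\mathcal H_q$.** Take any solution of (7), and let $A=\text{Sentinels}(x,\tau)$. Put $m_q=T_q+w_q(\mathcal H_q\cap\mathcal F)$. The second constraint gives $w_q(\mathcal B_q)\le1+3\varepsilon-m_q$. The third then gives
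$$\rho_0-\varepsilon\le m_q+\tau\,w_q(\mathcal B_q)\le\tau+(1-\tau)m_q+3\varepsilon.$$
By the choice of $\tau$, we have $\tau+(1-\tau)r=\rho_0-7\varepsilon$. Subtracting gives $(1-\tau)(m_q-r)\ge3\varepsilon$, so $m_q\ge r+3\varepsilon$.

**Rounding.** Let $\lambda=\ln(1/\varepsilon)/\tau$ and $x'_v=\min\{1,\lambda x_v\}$. An independent sample from $x'$ covers item $i$ with probability at least $1-e^{-\lambda x(R_i)}$. This is at least $1-\varepsilon$ for a frequent item. For every item it is at least $(1-e^{-\lambda})\bar x_i\ge(1-\varepsilon)\bar x_i$.

Define $\tilde\psi_q(S)=w_q(\mathrm{cov}(A\cup S)\setminus\mathcal B_q)$. By the first constraint in (7), its multilinear extension at $x'$ is at least
$$(1-\varepsilon)m_q\ge(1-\varepsilon)(r+3\varepsilon)\ge r+2\varepsilon.$$
Since $\varphi_q$ is linear, $\tilde\psi_q$ differs by a constant from the function $\psi_q$ of Lemma 4.6. Its marginals are therefore at most $\theta+\theta'$, where $\theta'=2/(\varepsilon k)$.

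Let $R$ be the union of $\lceil\theta'/\theta\rceil$ independent swap roundings of $x'$. By Lemma 4.7, $\hat\rho(A\cup R)\ge r+\varepsilon$ with probability at least $1/2$. Repeat $\lceil\log_2(2/\delta)\rceil$ times and return the set $S=A\cup R$ with the largest $\hat\rho$. By Lemma 4.3, $\rho(S)\ge r$ with overall probability at least $1-\delta$.

**Size.** Lemma 4.5 gives
$$|A|\le\frac k\tau\Big(1+\ln\frac{64}{\varepsilon^2}+\ln(1+Z)\Big)\le(1+\eta)Ck\ln(1+Z)+O(k).$$
Finally, $|R|\le\lceil\lambda k\rceil\big(1+32\ln(2l)/(\varepsilon^3k)\big)=O(k+\ln l)$. $\square$

## Appendix C. Proof of Theorem 3.3

We use Feige's multi-prover system [7, Section 2.3] in the following form.

**Lemma C.1.** *There is an absolute constant $c_0$ such that, for every integer $h\ge2$ and all sufficiently small $\xi>0$, the following problem is NP-hard for some $K,D\le\xi^{-c_0}$.*

*The input is a $D$-regular $h$-uniform hypergraph $(U,\mathcal E)$ with constant-size label sets $\Sigma_u$. Each hyperedge $e=(u_1,\dots,u_h)$ has maps $\pi_{e,i}:\Sigma_{u_i}\to[K]$. The task is to distinguish two cases:*

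- *YES: some labeling makes all $h$ projected labels agree on every hyperedge.*
- *NO: under every labeling, at most a fraction $\xi$ of the hyperedges have two projected labels that agree.*

Here vertices are pairs of a prover and a question, and hyperedges are the verifier's random strings. With $\ell$ repetitions, Feige's system has $K=2^\ell$, $D=15^{\ell/2}$ and soundness $h^22^{-\Omega(\ell)}$, which gives the stated bounds. By taking disjoint copies, we may assume that $|U|$ exceeds any given constant.

### C.1 Construction

**Parameters.** We have $C>1$ and $r+(1-r)/C=\rho_0$. Choose a rational $p\in(1/C,1)$ with $(1-\eta)Cp<1$. Then choose a rational $r'\in(0,r)$ close to $r$, a large integer $h$, and a small $\nu\in(0,1)$ such that
$$r'+(1-r')\,p\Big(1-\frac1h\Big)>\rho_0,\qquad\chi:=(1+\nu)^2\frac h{h-1}(1-\eta)Cp<1.\tag{8}$$
These choices do not depend on $Z^*$. Put
$$\beta=(1-\eta)C\ln Z^*,\qquad s=\lceil(1+\nu)^2h\beta\rceil,\qquad\xi=\frac{\nu}{8s^2}.$$

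Take an instance of Lemma C.1 and repeat each hyperedge $\lceil16\beta h/\nu\rceil$ times. Write $D$ for the new degree. Then $D\ge16\beta h/\nu$ and $K,D\le\beta^{O(1)}$. Constants hidden in $\beta^{O(1)}$ are independent of $Z^*$. Set $k=|U|+1\le(1+\nu)|U|$.

**The network.** There are three kinds of nodes:

- an isolated node $v_0$;
- a *label node* $(u,\sigma)$ for each $u\in U$ and $\sigma\in\Sigma_u$;
- a *terminal* $(e,y)$ for each $e\in\mathcal E$ and $y\in\{0,\dots,h\}^K$.

For $e=(u_1,\dots,u_h)$, add an edge of probability 1 from $(u_i,\sigma)$ to $(e,y)$ exactly when $y_{\pi_{e,i}(\sigma)}=i$.

**Patterns.** Let $\omega$ be the distribution on strings $y$ whose coordinates are independent, equal to 0 with probability $1-p$, and equal to each $i\in[h]$ with probability $p/h$.

A *pattern* is a set $\Pi\subseteq[K]\times[h]$ of at most $s$ pairs with distinct first coordinates. Let $\omega_\Pi$ be $\omega$ conditioned on $y_j\ne i$ for all $(j,i)\in\Pi$. There are at most $(Kh+1)^s$ patterns, and
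$$\frac{\omega_\Pi(y)}{\omega(y)}\le(1-p/h)^{-s}\le\exp\Big(\frac{sp}{h-1}\Big)\le3\,(Z^*)^\chi.\tag{9}$$

**The objectives.** Put $L=\lceil\ln|\mathcal E|\rceil$ and $w=\lceil\nu L/8\rceil$. Split $\mathcal E$ into at most $2|\mathcal E|/L$ blocks, each with at most $L$ hyperedges.

Create one objective for every choice of $w$ hyperedges from one block together with a pattern $\Pi_e$ for each chosen $e$. Its communities are singletons. It gives weight $r'$ to $v_0$, and weight $(1-r')\,\omega_{\Pi_e}(y)/w$ to $(e,y)$ for each chosen $e$. All other weights are zero for now.

The weights of an objective sum to 1 and are supported on at most $1+w(h+1)^K\le k$ nodes. Its optimum is therefore exactly $N_q=1$.

### C.2 Size and Disagreement

The number of objectives is $l\le|\mathcal E|\,2^L(Kh+1)^{sL}$. For constant $Z^*$ this is $k^{O(1)}$, so the reduction takes polynomial time. Moreover, $\ln(2l)\le\beta^{O(1)}L$.

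By (9) and $|\mathcal E|\le Dk$,
$$\Lambda\le1+\sum_v\mu_v\le2+\frac{3|\mathcal E|(Z^*)^\chi}{w}\le\beta^{O(1)}(Z^*)^\chi\,\frac kL.$$
Since $L\ge\ln k$, this gives $\Lambda=O(k/\ln k)$. It also gives $Z\le\beta^{O(1)}(Z^*)^\chi$. Because $\chi<1$ and $\beta=O(\ln Z^*)$, we have $Z\le Z^*/2$ for all sufficiently large $Z^*$.

### C.3 Completeness

In the YES case, select $v_0$ and the label nodes of a satisfying labeling. Suppose the projected labels on $e$ all equal $j$. Then every terminal $(e,y)$ with $y_j\ne0$ is reached.

A pattern forbids at most one value of $y_j$, so these terminals have $\omega_\Pi$-probability at least $p-p/h$. Every objective thus has value at least $r'+(1-r')p(1-1/h)$. By (8), this exceeds $\rho_0$.

### C.4 Soundness

In the NO case, let $|S|\le\beta k$. The *list* of a vertex $u$ is $\{\sigma:(u,\sigma)\in S\}$. Call a hyperedge *good* if:

1. its $h$ lists have total size at most $s$;
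2. the projections of these lists are pairwise disjoint;
3. none of its terminals belongs to $S$.

By regularity, the average total list size of a hyperedge is at most $h\beta k/|U|\le(1+\nu)h\beta$. By Markov's inequality, condition 1 holds for at least a fraction $\nu/(1+\nu)\ge\nu/2$ of the hyperedges.

Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. A hyperedge that satisfies condition 1 and violates condition 2 has two agreeing projections with probability at least $1/s^2$. Such hyperedges therefore form a fraction at most $\xi s^2=\nu/8$.

Condition 3 fails for a fraction at most $\beta k/|\mathcal E|\le2\beta h/D\le\nu/8$.

At least a fraction $\nu/4$ of the hyperedges are therefore good. Some block contains at least $\nu L/8$ good hyperedges, and hence at least $w$. For $w$ of them, define
$$\Pi_e=\{(\pi_{e,i}(\sigma),\,i):\ i\in[h],\ (u_i,\sigma)\in S\}.$$
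By conditions 1 and 2, each $\Pi_e$ is a pattern. No label node of $S$ reaches a terminal $(e,y)$ with $\omega_{\Pi_e}(y)>0$, and by condition 3 no such terminal is itself a seed. The corresponding objective gains only from $v_0$. Thus $\rho(S)\le r'<r$.

### C.5 Positive Weights

To make all weights lie in $(0,1)$, replace each zero weight by $1/n^2$ and set $N_q=1+1/n$. This normalizer is an upper bound on the optimum and is within a factor $1+1/n$ of it. Every $g_q(S)$ changes by at most $1/n$, and $\Lambda$ increases by at most $1/n$. The inequalities in Sections C.2–C.4 hold with constant slack, so they remain valid for large $n$. $\square$
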